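\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{Softmax Estimation from Three Labels per Input:\\ A Square-Root Law for Class Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that subsample classes, such as the one-vs-each bound, make each update of a softmax model cheap, but they may need correspondingly many updates. We determine the total number of labels and black-box class evaluations needed to fit a softmax with $K$ classes and $d$ parameters to squared error $\varepsilon$, however peaked its probabilities are. The answer depends on the number $r$ of independent labels available for each input. With one or two labels it is $dK/\varepsilon$, so in the worst case no subsampling scheme improves on computing the normalizing constant. With three labels it drops to $d\sqrt K/\varepsilon$. It then follows the law $d\sqrt{K/r}/\varepsilon$ until $r=K^{1/3}$, after which the dependence on $K$ stays at $K^{1/3}$. These rates are tight up to logarithmic factors when $\varepsilon$ is not too small. The estimators use only pairwise logistic comparisons, which are produced by a new exact sampler. For linear scores the same dependence on $K$ is attained in running time.
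\end{abstract}

\section{Introduction}

Given an input $\bfx$ and real scores $f_1(\bfx),\dots,f_K(\bfx)$, a softmax model draws the label $y=k$ with probability
\begin{equation}
p_k(\bfx)=\frac{e^{f_k(\bfx)}}{\sum_{l=1}^K e^{f_l(\bfx)}}.
\label{eq:softmax}
\end{equation}
Maximum likelihood evaluates all $K$ scores for every training input. \citet{titsias} bounded \eqref{eq:softmax} from below by the one-vs-each product $\prod_{l\ne k}\sigma(f_k-f_l)$, where $\sigma$ is the sigmoid. This bound has the same maximizer as the likelihood when the scores are free parameters, and it can be optimized by comparing each label with a few uniformly drawn classes. One update then has a cost independent of $K$. The total cost can still be large, because when few classes compete for an input, a uniformly drawn class is rarely one of them. Titsias proposed learning better proposals during training and left this open. The underlying question is how cheap estimation can be made by \emph{any} rule for choosing the classes to evaluate.

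We answer this question for black-box scores. The answer turns on a feature of the data that the one-vs-each objective ignores, namely the number $r$ of labels that share an input. In ordinary classification $r=1$. In recommendation, word embedding and panel choice data, a user or a context occurs several times. Our first result is that for $r\le2$ the cost per parameter is linear in $K$, even if training data are free. Our second and main result is that three labels per input reduce it to $\sqrt K$, although three labels are far too few to estimate the normalizing constant of any input. Our third result is that further labels give $\sqrt{K/r}$, down to a floor of $K^{1/3}$, and that none of these exponents can be improved. The upper bounds cover nonlinear scores and need no proposal distribution that resembles the model. Theorem~\ref{thm:main} gives the precise statement.

Earlier work falls into three groups. The first makes individual updates cheap, by sampling alternatives \citep{mcfadden,ma}, by adding auxiliary variables \citep{ruiz,fagan}, or by building proposals from the structure of the scores \citep{rawat,bamler}. To our knowledge, none of it gives a worst-case total cost of $o(K)$ for unrestricted black-box scores.

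The second group treats a single distribution from which many samples are available. \citet{takenouchi} and \citet{uehara} use empirical frequencies to obtain estimators that are efficient as the sample size grows with $K$ fixed. Closest to us, \citet{motwani} and \citet{beretta} show that one normalizing constant can be estimated to relative error $\delta$ from $\Theta(K^{1/3}\delta^{-4/3})$ labels and uniform draws, for $\delta\ge K^{-1/2}$. We borrow their idea of handling likely classes through collisions and unlikely ones through uniform draws, and their use of sets of slightly different sizes in lower bounds. Their algorithms need on the order of $K^{1/3}$ labels from the same distribution.

The third group studies panel data with unobserved choice sets. \citet{crawford}, following \citet{chamberlain}, condition on the alternatives that an individual was seen to choose, and \citet{aguiar} prove identification from three or more choices under a rank condition. Our swap move below is a comparison of the former kind. These works concern identification and consistency, and do not determine the cost in terms of $K$.

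\section{Pairwise comparisons from repeated labels}

Section~\ref{sec:setting} defines the problem and states the main theorem. Section~\ref{sec:sampler} constructs a sampler that turns repeated labels into exact pairwise comparisons. Section~\ref{sec:yield} shows that it produces them often enough.

\subsection{The cost of estimation}\label{sec:setting}

We identify an input with a table $\bfx=(z_1,\dots,z_K)$ of \emph{descriptors}, where $z_k$ holds whatever is needed to score class $k$ on that input. A model is a known set $\F$ of real functions of a descriptor, and $f_k(\bfx)=f(z_k)$. Inputs are drawn independently from an arbitrary unknown distribution. Given an input, its labels are independent draws from \eqref{eq:softmax} under an unknown $f^*\in\F$.

An estimator may open a fresh input, which reveals nothing. It may \emph{draw} up to $r$ labels for an opened input, and it may \emph{read} any of that input's descriptors. It may be adaptive and randomized. Its \emph{cost} is the number of draws plus the number of reads. Cost bounds are worst-case unless we call them expected.

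For a pair of descriptors $\bfz=(z,z')$ write $\Delta f(\bfz)=f(z)-f(z')$. Let $P$ be the law of $(z_y,z_{y'})$, where $y,y'$ are two labels of one random input. We measure error through the pairwise log-odds,
\begin{equation}
D(f,g)=\E_{\bfz\sim P}\min\bigl\{1,(\Delta f(\bfz)-\Delta g(\bfz))^2\bigr\}.
\label{eq:D}
\end{equation}
Note that $\sqrt D$ satisfies the triangle inequality.

In the \emph{linear model}, a descriptor $z=(o,\phi)$ consists of a real offset and a feature vector $\phi\in\mathbb R^d$ with $\|\phi\|\le1$. The scores are $f_\bfw(z)=o+\bfw^T\phi$, and $\|\bfw^*\|\le B$ with $B\ge1$. Below, $c$ and $C$ denote positive absolute constants, and a tilde hides factors polylogarithmic in $K,d,B,1/\varepsilon$.

\begin{thm}\label{thm:main}
Let $\bar r=\min\{r,\lfloor K^{1/3}\rfloor\}$, $\sqrt{\bar r/K}\le\varepsilon\le c$ and $B\ge\sqrt d$. Let $T$ be the least cost of an estimator for the linear model that achieves $D(f_{\hat\bfw},f^*)\le\varepsilon$ with probability at least $2/3$, for every $\bfw^*$ and every input distribution. Then
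\[
T=\widetilde\Theta\Bigl(\frac{dK}{\varepsilon}\Bigr)\quad\text{if } r\le2,
\qquad\qquad
T=\widetilde\Theta\Bigl(\frac d\varepsilon\sqrt{\frac Kr}\Bigr)\quad\text{if } 3\le r\le K^{1/3},
\]
and $\Omega(dK^{1/3}/\varepsilon^{2/3})\le T\le\widetilde O(dK^{1/3}/\varepsilon)$ if $r>K^{1/3}$.

The upper bounds hold for every model $\{f_\bfw:\bfw\in\mathbb R^d,\ \|\bfw\|\le B\}$ with $|f_\bfw(z)-f_{\bfw'}(z)|\le\|\bfw-\bfw'\|$. For the linear model and $r\ge3$, error $\varepsilon$ can also be reached with $\widetilde O(d^4\sqrt{K/\bar r}/\varepsilon)$ arithmetic operations in total.
\end{thm}

\noindent{\bf Remark.} When the parameter is well determined, $D$ controls the predictive log loss. In the linear model let $\mathcal I=\frac12\E_P[\Delta\phi\,\Delta\phi^T]$ be the Fisher information, suppose $\mathcal I\succeq\lambda I$, and put $\delta=\bfw^*-\hat\bfw$. Since $\|\Delta\phi\|\le2$, we have $D\ge2\lambda\min\{\|\delta\|^2,1/4\}$. Hence $D\le\varepsilon<\lambda/2$ forces $\|\delta\|<1/2$ and $D=2\delta^T\mathcal I\delta$. Between $\bfw^*$ and $\hat\bfw$ every probability then changes by at most a factor $e$. By Taylor's theorem, the expected Kullback--Leibler divergence from the true to the fitted softmax is at most $\frac e2\delta^T\mathcal I\delta\le\varepsilon$.

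\medskip
\noindent{\bf Remark.} Without such a condition, no value of $r$ gives small log loss at cost $o(K)$, which is why we use \eqref{eq:D}. Take $d=1$ and $w^*=\pm\log K$. Let each input have, at random positions, one class with feature $0$ and one with feature $\mp1$, and give the other classes very negative offsets. Every $\hat w$ has constant excess log loss in one of the two cases. The cases look the same until a class with nonzero feature is drawn or read, which takes cost $\Omega(K)$.

\subsection{Derivation of the sampler}\label{sec:sampler}

There are two simple ways to compare classes without a normalizing constant. One is the one-vs-each comparison of a label with a uniform class. The other uses three labels: if exactly two classes $k,l$ appear among them, then $k$ is the repeated one with probability $p_k^2p_l/(p_k^2p_l+p_kp_l^2)=\sigma(f^*_k-f^*_l)$.

These two do not suffice. Suppose that half of the probability is spread over $K^{1/3}$ classes and half over $K^{2/3}$ others. Then either method collects only about $K^{-2/3}$ units of Fisher information per input on the score difference between the two groups. We therefore add a third comparison, which searches for an unlikely class after a likely one has been repeated. The length of the search has to be set without knowing how likely the repeated class is. We tie it to the acceptance probability of the second comparison, so that an expensive search occurs only where that comparison is productive.

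Assume $r\ge3$ and $K\ge27$, and put $m=\lceil\bar r/2\rceil$ and $n=\lfloor\bar r/2\rfloor$. Thus $m\ge2$, $m/2\le n\le m$ and $m^3\le K$. The sampler receives a reference score $g$, a symmetric set $U$ of descriptor pairs that contains no pair $(z,z)$, and numbers $\kappa,\eta$ with $0<\kappa\le\min\{\eta,\sqrt{m/K}\}$. Then
\begin{equation}
m\kappa\le1,\qquad \theta:=\frac\kappa\eta\le1,\qquad L:=\frac{K\theta}m\le\frac1{\kappa\eta}.
\label{eq:params}
\end{equation}

The sampler opens an input, and draws and reads a \emph{pool} of labels $a_1,\dots,a_m$. Write $k\sim l$ if $(z_k,z_l)\in U$, and let $c_k$ be the multiplicity of class $k$ in the pool. There are two kinds of states. Each class $k$ is a \emph{free state} of weight $h_k=e^{g(z_k)}$. Each index $i\le m$ is a \emph{slot}, with class $a_i$ and weight $H_i=h_{a_i}/c_{a_i}$. For slots with $a_i\sim a_j$ define
\[
t_{ij}=\min\{H_i,H_j\},\qquad \nu_{ij}=L\,\frac{t_{ij}}{H_i},\qquad s_{ij}(l)=\ind[a_i\sim l]\min\Bigl\{1,\frac{h_l}{t_{ij}}\Bigr\}.
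\]
The routine $\textsc{Search}(i,j)$ repeats the following step until it stops. With probability $1/(1+\nu_{ij})$ it stops and returns nothing. Otherwise it reads a uniform class $l$, and with probability $s_{ij}(l)$ it stops and returns $l$. Put
\[
q_{ij}=\Bigl(1+\frac{\nu_{ij}}K\sum_l s_{ij}(l)\Bigr)^{-1}.
\]
Summing a geometric series shows that the routine returns nothing with probability $q_{ij}$, returns $l$ with probability $q_{ij}\nu_{ij}s_{ij}(l)/K$, and makes $q_{ij}\nu_{ij}$ reads in expectation. The number $q_{ij}$ is never computed.

The sampler now makes up to $n$ independent \emph{trials}. A trial draws and reads a new label $y$. With probability $1/2$ it starts in the free state $y$. Otherwise it starts in a uniformly chosen slot of class $y$, and it ends at once if there is none. It then attempts one of the two moves available to its state, each with probability $1/2$.
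\begin{itemize}
\item \emph{Uniform}, from a free state $k$. Read a uniform class $l$. If $k\sim l$, move to the free state $l$ with probability $\min\{1,h_l/h_k\}$.
\item \emph{Merge}, from a free state $l$. Choose slots $i,j$ uniformly and independently. If $a_i\sim a_j$ and $a_i\sim l$, run $\textsc{Search}(i,j)$ with probability $\theta\min\{1,t_{ij}/h_l\}$. Move to slot $i$ if the search was run and returned nothing.
\item \emph{Swap}, from a slot $i$. Choose a uniform slot $j$. If $a_i\sim a_j$, move to $j$ with probability $t_{ij}/H_i$.
\item \emph{Split}, from a slot $i$. Choose a uniform slot $j$. If $a_i\sim a_j$, run $\textsc{Search}(i,j)$, and move to the free state that it returns, if any.
\end{itemize}
At the first move, say from class $k$ to class $l$, the sampler stops and outputs $\bfz=(z_k,z_l)\in U$. If no trial moves, it outputs nothing. It draws at most $m+n\le r$ labels. Let $\rho$ be the probability that it outputs a pair.

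Learning from the direction of a reversible move is the principle behind contrastive divergence, as explained by \citet{yair}. The geometric stopping rule resembles the two-coin algorithm of \citet{goncalves}.

\begin{prop}\label{prop:exact}
Given the unordered output $\{z,z'\}$, its order is $\bfz=(z,z')$ with probability
\begin{equation}
\sigma\bigl(\Delta f^*(\bfz)-\Delta g(\bfz)\bigr).
\label{eq:logistic}
\end{equation}
The expected cost of the sampler is at most $5m+\rho/(\kappa\eta)$.
\end{prop}

\begin{proof}
Condition on the input and the pool. We first check detailed balance with respect to the weights, omitting the common factor $1/2$ for the choice of move. For a uniform move between $k\sim l$, weight times transition probability is $\min\{h_k,h_l\}/K$. For a swap it is $t_{ij}/m$. Both are symmetric. For $a_i\sim a_j$ and $a_i\sim l$, the split from $i$ to $l$ and the merge from $l$ to $i$ that use $j$ satisfy
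\[
H_i\cdot\frac1m\cdot\frac{q_{ij}\nu_{ij}s_{ij}(l)}K
=\frac{\theta q_{ij}}{m^2}\min\{t_{ij},h_l\}
=h_l\cdot\frac1{m^2}\cdot\theta\min\Bigl\{1,\frac{t_{ij}}{h_l}\Bigr\}\,q_{ij}.
\]

A trial starts in a given state of class $k$ with probability equal to the weight of the state times $e^{f^*(z_k)-g(z_k)}/(2Z)$, where $Z$ is the true normalizing constant. So the probability of a move from class $k$ to class $l$ is $e^{f^*(z_k)-g(z_k)}$ times a symmetric function of $k,l$. The trials are identically distributed, so the same holds for the first move. The odds between the two orders are therefore $\exp(\Delta f^*(\bfz)-\Delta g(\bfz))$. They depend only on $\bfz$, so they survive averaging over the input and the pool. This proves \eqref{eq:logistic}.

Outside the searches, the cost is at most $2m+3n\le5m$. A search made for a split costs at most $\nu_{ij}=Lt_{ij}/H_i$ in expectation. This is $L$ times the acceptance probability of the swap from $i$ to $j$, which is attempted equally often. A search made for a merge costs $q_{ij}\nu_{ij}\le Lq_{ij}$ in expectation, and it leads to a move with probability $q_{ij}$. Thus the expected search cost of a trial is at most $L$ times its probability of moving. Summing over the trials that are carried out gives at most $L\rho$, and we apply \eqref{eq:params}.
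\end{proof}

\subsection{Yield of the sampler}\label{sec:yield}

The next bound holds however far $g$ is from $f^*$.

\begin{prop}\label{prop:yield}
For every input distribution and all $f^*$, $g$ and $U$, we have $\rho\ge2^{-12}\,m\kappa\,\bigl(P(U)-2\eta\bigr)$.
\end{prop}

\begin{proof}
Fix the input and let $p_k$ be its true probabilities. Put $\tau=\kappa/m$. Call $k$ \emph{heavy} if $p_k\ge\tau$ and \emph{light} otherwise. Let $u_{LL},u_{HH},u_{HL}$ be the sums of $p_kp_l$ over ordered pairs $k\sim l$ of the indicated types. Then $u=u_{LL}+u_{HH}+2u_{HL}$ has mean $P(U)$ over inputs. Given the pool, let $R$ be the probability that a trial moves, and put $\pi_i=p_{a_i}/c_{a_i}$. Each of the two moves from a free state $k$ is attempted with probability $p_k/4$, and each of the two moves from a slot $i$ with probability $\pi_i/4$.

\emph{Light pairs.} For $k\sim l$, the uniform move is always accepted in one of the two directions. If both classes are light, then $\min\{p_k,p_l\}\ge p_kp_l/\tau$. Hence uniform moves contribute at least $u_{LL}/(8K\tau)$ to $R$. This is at least $\kappa u_{LL}/8$, since $\kappa^2\le m/K$.

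\emph{Good pairs of slots.} Define
\[
V(k,l)=\sum\{p_{l'}:\ l'\sim k,\ h_{l'}\le h_l\}.
\]
Call an ordered pair of slots $(i,j)$ \emph{good} if $a_i\sim a_j$, $\pi_i\ge\tau/8$, and at least one of the following holds:
\[
\text{(A)}\ \ \pi_j\ge\tau/8,\qquad\qquad\text{(B)}\ \ c_{a_j}\le8\ \text{ and }\ V(a_i,a_j)\ge\eta .
\]
We claim that for a good pair, the moves that use the slots $\{i,j\}$ have total probability at least $\tau/(64m)=\kappa/(64m^2)$. If $H_j\ge H_i$, the swap from $i$ to $j$ has probability $\pi_i/(4m)$, which is enough. So let $H_j<H_i$. Under (A), the swap from $j$ to $i$ has probability $\pi_j/(4m)$. Under (B) with $q_{ij}\le1/2$, the split from $i$ using $j$ has probability at least $\pi_i/(8m)$. Both are enough. Under (B) with $q_{ij}>1/2$, we have $t_{ij}=H_j\ge h_{a_j}/8$, so $t_{ij}/h_l\ge1/8$ for every $l$ counted in $V(a_i,a_j)$. The merges using $(i,j)$ then have probability at least
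\[
\frac\eta4\cdot\frac1{m^2}\cdot\frac\theta8\cdot\frac12=\frac{\kappa}{64m^2}.
\]
This proves the claim. Let $G$ be the number of good ordered pairs. Each set $\{i,j\}$ is counted at most twice, so
\[
R\ \ge\ R_0:=\kappa\Bigl(\frac{u_{LL}}8+\frac G{128m^2}\Bigr),\qquad\text{and}\qquad R_0\le\kappa .
\]

\emph{Counting good pairs.} Fix $i\ne j$, and condition on $a_i=k$ and $a_j=l$, where $k\sim l$ and $k$ is heavy. Then $k\ne l$, and $\E c_k=1+(m-2)p_k\le2p_k/\tau$ because $m\tau\le1$. By Markov's inequality, $\pi_i<\tau/8$ has probability at most $1/4$. If $l$ is heavy, the same holds for $\pi_j$. If $l$ is light, then $\E c_l\le2$, so $c_l>8$ has probability at most $1/4$. Thus $(i,j)$ is good with probability at least $1/2$, unless $l$ is light and $V(k,l)<\eta$.

For fixed $k$, the classes $l\sim k$ with $V(k,l)<\eta$ have total probability less than $\eta$. Indeed, if $l_0$ has the largest weight among them, they are all counted in $V(k,l_0)$. Since $m(m-1)\ge m^2/2$, averaging over the pool gives
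\[
\E G\ge\frac{m^2}4(u_{HH}+u_{HL}-\eta),\qquad\text{hence}\qquad\E R_0\ge2^{-10}\kappa(u-2\eta).
\]
Finally $nR_0\le m\kappa\le1$, so $1-(1-R)^n\ge nR_0/2\ge mR_0/4$. Averaging over the pool and the input completes the proof.
\end{proof}

The estimators will ask for pairs on which they are uncertain, so we need a version in which a graded priority replaces the set $U$.

\begin{prop}\label{prop:compare}
For each $\varepsilon\in(0,1]$ there are a number $\Lambda=\Lambda(\varepsilon)\ge m$, with
\begin{equation}
\Lambda=O\Bigl(\sqrt{\frac K{\bar r}}\ \frac{\log(2/\varepsilon)}\varepsilon+\frac{\log^2(2/\varepsilon)}{\varepsilon^2}\Bigr),
\label{eq:Lambda}
\end{equation}
and a routine $\textsc{Compare}(g,\omega,\varepsilon)$ with the following properties. It accepts a score $g$ and a symmetric function $\omega$ from descriptor pairs to $[0,1]$ with $\omega(z,z)=0$. It outputs nothing, or a pair $\bfz$ whose order obeys \eqref{eq:logistic}. Let $\gamma$ be the expectation of $\omega(\bfz)$, counted as zero when there is no output. Then
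\begin{equation}
\gamma\ge\frac m{2^{11}\Lambda}\Bigl(\frac{2\,\E_P\omega}\varepsilon-1\Bigr),
\qquad\qquad
\E[\mathrm{cost}]\le5m+\Lambda\gamma .
\label{eq:compare}
\end{equation}
\end{prop}

\begin{proof}
Let $J$ be the least positive integer for which $\xi=2^{1-J}$ satisfies $12J\xi\le\varepsilon$. Then $J=O(\log(2/\varepsilon))$ and $\xi>\varepsilon/(24J)$. Put $\kappa=\min\{\xi,\sqrt{m/K}\}$ and $\Lambda=1/(\kappa\xi)$. This gives \eqref{eq:Lambda} and $\Lambda\ge m$.

The routine picks $s$ uniformly from the $J$ values $1,\frac12,\dots,\xi$, and runs the sampler with $U=\{\omega\ge s\}$ and $\eta=\xi/s$. If $\rho_s$ is the resulting output probability, then $\gamma\ge J^{-1}\sum_s s\rho_s$. By Proposition~\ref{prop:exact}, the expected cost is at most $5m+J^{-1}\sum_s\Lambda s\rho_s\le5m+\Lambda\gamma$.

We have $\sum_s s\,\ind[\omega\ge s]\ge\omega/2-\xi$. Proposition~\ref{prop:yield} therefore gives
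\[
\gamma\ge\frac{m\kappa}{2^{13}J}\,(\E_P\omega-6J\xi)\ge\frac{m\kappa\varepsilon}{2^{14}J}\Bigl(\frac{2\,\E_P\omega}{\varepsilon}-1\Bigr).
\]
The first inequality in \eqref{eq:compare} follows from $\varepsilon/J\ge12\xi$ and $\gamma\ge0$.
\end{proof}

\section{Stochastic estimation with many classes}

By \eqref{eq:logistic}, outputs $\bfz_1,\bfz_2,\dots$ obtained with references $g_1,g_2,\dots$ have the partial likelihood
\begin{equation}
\Lik(f)=\prod_t\sigma\bigl(\Delta f(\bfz_t)-\Delta g_t(\bfz_t)\bigr).
\label{eq:lik}
\end{equation}
This is a product of pairwise sigmoids, like the one-vs-each bound, but with known offsets. We have no control over which pair in $U$ the sampler returns, so $g$ and $\omega$ must be chosen so that every possible output is useful. We will use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches the level $b$ with probability at most $1/b$.

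\subsection{Arbitrary score functions}

The first estimator keeps weights on pairs of candidates that are far apart and tries to separate them. Such weights are a known device in active learning \citep{dasgupta,golovin}. Here we bound the cost only, and not the time spent enumerating $\F$.

\begin{prop}\label{prop:finite}
Let $r\ge3$, $K\ge27$ and $\varepsilon\in(0,1]$, and let $\F$ be finite with $|\F|\ge2$. There is an estimator of cost $O(\Lambda\log|\F|)$, with $\Lambda$ as in \eqref{eq:Lambda}, that achieves $D(\hat f,f^*)\le\varepsilon$ with probability at least $9/10$.
\end{prop}

\begin{proof}
\emph{The estimator.} Draw $\lceil C\log|\F|/\varepsilon\rceil$ independent pairs from $P$, at cost $4$ each. Call $(f,f')$ \emph{far} if the empirical version of $D(f,f')$ is at least $\varepsilon/2$. By the multiplicative Chernoff bounds and a union bound, with probability at least $29/30$ every pair with $D>\varepsilon$ is far and every far pair has $D\ge\varepsilon/4$. Condition on a sample with this property.

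Give each ordered far pair the weight $(\Lik(f)\Lik(f'))^{1/4}$, where $\Lik$ is the current value of \eqref{eq:lik}. Let $S$ be the total weight. If
\begin{equation}
S\le(30|\F|)^{-1/4}\max_f\Lik(f)^{1/2},
\label{eq:stop}
\end{equation}
stop and output a maximizer $\hat f$ of $\Lik$. Otherwise let $\Pi$ be the common marginal of the normalized weights. Draw $g\sim\Pi$, set
\[
\omega_g(\bfz)=\operatorname{Var}_{f\sim\Pi}\ \sigma\bigl(\Delta f(\bfz)-\Delta g(\bfz)\bigr),
\]
call $\textsc{Compare}(g,\omega_g,\varepsilon/2400)$, and repeat. The function $\omega_g$ is symmetric because $\sigma(-v)=1-\sigma(v)$.

\emph{Correctness.} If $D(\hat f,f^*)>\varepsilon$, then $(\hat f,f^*)$ is far, and \eqref{eq:stop} implies $\Lik(\hat f)/\Lik(f^*)\ge30|\F|$. For each $f$, the ratio $\Lik(f)/\Lik(f^*)$ is a nonnegative martingale started at $1$. By Ville's inequality and a union bound, this failure has probability at most $1/30$.

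\emph{Each round is informative.} Fix $\bfz$, and let $X_1,X_2,X_3$ be independent copies of $\Delta f(\bfz)$ with $f\sim\Pi$. Then
\[
\E_g\,\omega_g(\bfz)=\tfrac12\,\E\bigl(\sigma(X_1-X_3)-\sigma(X_2-X_3)\bigr)^2 .
\]
Average this expression over the three choices of the subtracted variable, and keep only the term in which the median is subtracted. Since $\sigma(v)-\frac12\ge\frac15\min\{1,v\}$ for $v\ge0$, the squared difference in that term is at least $\frac1{25}\min\{1,(\max_i X_i-\min_i X_i)^2\}$. Hence
\[
\E_g\E_P\,\omega_g\ge\tfrac1{150}\,\E_{f,g\sim\Pi}D(f,g),
\]
where $f$ and $g$ are independent. Now draw a far pair $(f,f')$ according to the weights, and an independent $g\sim\Pi$. From $\varepsilon/4\le D(f,f')\le2D(f,g)+2D(f',g)$ we get $\E D(f,g)\ge\varepsilon/16$. So $\E_g\E_P\,\omega_g\ge\varepsilon/2400$.

Let $\gamma_t$ be the value of $\gamma$ in round $t$, given the past and averaged over $g$. With $\Lambda=\Lambda(\varepsilon/2400)$, the bounds \eqref{eq:compare} show that $\gamma_t\ge m/(2^{11}\Lambda)$. They then show that round $t$ has conditional expected cost $O(\Lambda\gamma_t)$.

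\emph{The total information is bounded.} Put $\Phi=S/\Lik(f^*)^{1/2}$. Condition on $g$ and on the unordered output, and let $\bfz$ be one of its orders. Let $Q_f$ be the law of the order predicted by $f$, and write $\sigma_f=Q_f(\bfz)$. The term of $(f,f')$ in $\Phi$ is multiplied in expectation by
\[
\sum Q_f^{1/4}Q_{f'}^{1/4}Q_{f^*}^{1/2}
\le\frac12\sum\sqrt{Q_fQ_{f^*}}+\frac12\sum\sqrt{Q_{f'}Q_{f^*}}
\le1-\frac{(\sigma_f-\sigma_{f^*})^2+(\sigma_{f'}-\sigma_{f^*})^2}4 .
\]
The sums run over the two orders, and we used $\sum\sqrt{QQ'}\le1-\frac12\mathrm{TV}(Q,Q')^2$. Averaging over the weights, $\Phi$ is multiplied in expectation by at most $1-\omega_g(\bfz)/2$.

It follows that $\Phi_t\exp(\frac12\sum_{s<t}\gamma_s)$ is a nonnegative supermartingale, where $\Phi_t$ is the value before round $t$. It starts at no more than $|\F|^2$. If round $t$ is carried out, then \eqref{eq:stop} fails, so $\Phi_t>(30|\F|)^{-1/4}$. Ville's inequality and $\gamma_t\le1$ give
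\[
\Pr\Bigl(\sum_t\gamma_t>C\log|\F|+2v\Bigr)\le e^{-v}\qquad(v\ge0),
\]
where the sum is over all rounds carried out. The expected cost is therefore $O(\Lambda\log|\F|)$. Aborting at $30$ times this bound adds at most $1/30$ to the failure probability.
\end{proof}

For $r\le2$ we use ordinary maximum likelihood, reading all $K$ classes of $N$ inputs with one label each. Let $p^f$ be the softmax under $f$, and put $\mathsf H^2(f)=\E_\bfx\sum_k\bigl(\sqrt{p_k}-\sqrt{p^f_k}\bigr)^2$. Markov's inequality for the square root of the likelihood ratio shows that $f$ is at least as likely as $f^*$ with probability at most $e^{-N\mathsf H^2(f)/2}$. With $v=\log(p^f_y/p_y)$ we also have
\[
D(f,f^*)\le4\,\E\min\{1,v^2\}\le26\,\E(e^{v/2}-1)^2=26\,\mathsf H^2(f).
\]
So cost $O(K\log|\F|/\varepsilon)$ suffices for success probability $9/10$.

Both results extend to the Lipschitz models of Theorem~\ref{thm:main}. Run the estimator on an $\varepsilon_1$-net of the parameter ball, for which $\log|\F|\le d\log(1+2B/\varepsilon_1)$, and let $T$ be its cost. Replacing $\bfw^*$ by the nearest net point changes the law of each label by at most $2\varepsilon_1$ in total variation. It therefore changes the law of the run by at most $2\varepsilon_1T$. It changes $D(f,f^*)$ by at most $8\varepsilon_1$, including the change in $P$. An inverse polynomial choice of $\varepsilon_1$ makes these changes at most $1/50$ and $\varepsilon$, respectively. When $\varepsilon\ge\sqrt{\bar r/K}$, we have $\Lambda=\widetilde O(\sqrt{K/\bar r}/\varepsilon)$. After halving $\varepsilon$, this proves the upper bounds on $T$ in Theorem~\ref{thm:main}.

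\subsection{Linear score functions}

For linear scores, enumeration can be replaced by a variant of the online Newton step \citep{hazan}. Start from $\bfw=0$ and $A=I/B^2$. In each of $N$ rounds, call $\textsc{Compare}(f_\bfw,\omega,\varepsilon)$ with
\[
\omega(\bfz)=\min\{1,\beta\,v^TA^{-1}v\},\qquad v=\Delta\phi(\bfz).
\]
If a pair is returned, make the following updates in order:
\[
u=\frac v{\max\{1,\sqrt{\beta\,v^TA^{-1}v}\}},\qquad A\leftarrow A+\tfrac13uu^T,\qquad\bfw\leftarrow\bfw+A^{-1}u .
\]
We take $\beta=Cd\log(2dB\Lambda)$ and $N=\lceil2^{17}\beta^2\Lambda/m\rceil$. For large enough $C$, these satisfy $\beta\ge13+3W$, where $W=d\log(1+2NB^2)$.

\begin{prop}\label{prop:linear}
Let $r\ge3$, $K\ge27$ and $\varepsilon\in(0,1]$. With probability at least $9/10$, this algorithm has cost $O(\beta^2\Lambda)$, uses $\widetilde O(d^4\Lambda)$ arithmetic operations, and ends with $D(f_\bfw,f^*)\le\varepsilon$.
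\end{prop}

\begin{proof}
Since $\|u\|\le2$, the total increase of $\log\det A$ is at most $W$. Put $\delta=\bfw^*-\bfw$ and $\psi=\delta^Tu$, and use primes for values after an update. Then
\[
\delta'^TA'\delta'=\delta^TA\delta+\Bigl(\frac{\psi^2}3-2\psi\Bigr)+u^TA'^{-1}u,
\qquad
\frac{u^TA'^{-1}u}3=1-\frac{\det A}{\det A'}\le\log\frac{\det A'}{\det A}.
\]
As long as $\delta^TA\delta\le\beta$, we have $|\psi|\le1$. Given the unordered pair, $|\psi|$ is fixed. If it is nonzero, then by \eqref{eq:logistic} $\psi$ is positive with probability $\sigma(|\delta^Tv|)\ge\sigma(|\psi|)$. Thus
\[
\E\,e^{-\psi/2}\le\frac1{\cosh(\psi/2)}\le e^{-\psi^2/12}.
\]
So $\exp\bigl(\frac14\sum(\psi^2/3-2\psi)\bigr)$, stopped when $\delta^TA\delta$ first exceeds $\beta$, is a supermartingale. With probability at least $1-e^{-3}$ the sum never exceeds $12$. On that event $\delta^TA\delta\le1+12+3W\le\beta$ throughout. By Cauchy--Schwarz, the final $\bfw$ and $\omega$ then satisfy $D(f_\bfw,f^*)\le\E_P\omega$.

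An output $\bfz$ has $u^TA^{-1}u=\omega(\bfz)/\beta\le1$, so it raises $\log\det A$ by at least $\omega(\bfz)/(4\beta)$. The values $\omega(\bfz)$ of all outputs therefore sum to at most $4\beta W\le2\beta^2$. Hence $\E\sum_t\gamma_t\le2\beta^2$, where $\gamma_t$ is the value of $\gamma$ in round $t$.

The function $\omega$ decreases pointwise over time. If its final mean under $P$ is at least $\varepsilon$, then \eqref{eq:compare} gives $\sum_t\gamma_t\ge Nm/(2^{11}\Lambda)\ge64\beta^2$. This has probability at most $1/32$.

The expected cost is at most $5mN+2\beta^2\Lambda=O(\beta^2\Lambda)$, and we may abort at $100$ times this bound. The three failure probabilities add up to less than $1/10$. If $A^{-1}$ is maintained by rank-one updates and each pool is sorted, every draw or read needs $O(d^2+\log K)$ operations.
\end{proof}

\noindent{\bf Remark.} The classes are never listed, so $K$ may be exponentially large. A log-linear model on $\{0,1\}^b$ with polynomial-time features can be fitted to error $\varepsilon$ in time $2^{b/3}\,\mathrm{poly}(b,d,\log B,1/\varepsilon)$, whatever its interactions and temperature. For a conditional model with three labels per input, the exponent is $b/2$.

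\section{Optimality of the rates}

We now prove the lower bounds in Theorem~\ref{thm:main}. Throughout, $B\ge\sqrt d$, $K\ge3$, $\varepsilon\le1/4000$ and $\zeta=\sqrt{1000\,\varepsilon}\le1/2$. A class is \emph{active} if its offset is $0$, and \emph{inactive} if its offset is $-\infty$ and its feature is $0$. The infinite offset is only a convenience. An estimator draws a bounded number of labels, so a sufficiently negative finite offset changes the probabilities and errors below by an arbitrarily small amount.

We first reduce to testing a single bit. Suppose that we have two one-dimensional instances, called \emph{worlds}, with features in $\{0,1\}$. Suppose that their parameters lie in $[-1,1]$ and are at least $\zeta/2$ apart, and that in each world two labels have different features with probability at least $1/6$.

Assign an independent uniform world to each of the $d$ coordinates. Generate an input by picking a uniform coordinate $j$, drawing an input from its world, and multiplying the features by the $j$-th unit vector. Round each $\hat w_j$ to the nearer of its two possible values. Each rounding error contributes at least $\zeta^2/(96d)$ to $D$, so $D\le\varepsilon$ allows fewer than $d/10$ errors. An estimator with success probability $2/3$ thus finds the world of a uniform coordinate with probability at least $0.6$.

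If the estimator has cost $T$, it spends at most $T/d$ on that coordinate in expectation. We can embed a given world at a uniform coordinate, simulate the others, and abort rather than exceed the cost $T_0=\lfloor20T/d\rfloor$ there. This test succeeds with probability at least $0.55$. Allowing slack for finite offsets, we conclude that
\begin{equation}
\text{the transcripts of some test of cost $T_0$ in the two worlds satisfy }\mathrm{TV}\ge1/20 .
\label{eq:test}
\end{equation}

\subsection{One or two labels per input}

\begin{prop}\label{prop:two}
If $r\le2$, an estimator that achieves error $\varepsilon$ with probability $2/3$ needs $\Omega(dK/\varepsilon)$ reads. This holds even if it receives the labels of any fixed number of inputs, and the descriptors of those labels, for free.
\end{prop}

\begin{proof}
The worlds have $w=\pm\zeta$. Put $p=\sigma(w)$. An input has two distinct uniformly random positions $k_1,k_0$, which carry the features $1$ and $0$ when they are active. Both are active with probability $1/2$. Only $k_1$ is active with probability $(1-p)/2$, and only $k_0$ with probability $p/2$. All other classes are inactive. Two labels have the law
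\[
\Pr(k_1,k_0)=\Pr(k_0,k_1)=\frac{p(1-p)}2,\qquad
\Pr(k_1,k_1)=\Pr(k_0,k_0)=\frac{1-p(1-p)}2 .
\]
This law is the same in both worlds, and $p(1-p)\ge1/6$. So the reduction applies, with only the paid reads counted as cost.

Give the test both labels of each input and their descriptors. If the labels differ, the input is completely known. If they agree, the other special position is uniform among the remaining $K-1$ positions, independently of whether it is active. Tell the test when it reads this position, and call the first such read a \emph{hit}.

The only observation whose conditional law depends on the world is whether a hit is active. This has probability $p^2/(1-p+p^2)$ or $(1-p)^2/(1-p+p^2)$, according to the labels. Both numbers are bounded away from $0$ and $1$, and they change by $O(\zeta)$ between the worlds. So each hit contributes $O(\zeta^2)$ to the Kullback--Leibler divergence between the transcripts.

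Each of the first $(K-1)/2$ reads of an input is a hit with conditional probability at most $2/(K-1)$. At most $2T_0/(K-1)$ inputs receive more reads than that. The expected number of hits is therefore at most $4T_0/(K-1)$. By the chain rule, the divergence is $O(\zeta^2T_0/K)$. Pinsker's inequality and \eqref{eq:test} give $T_0=\Omega(K/\varepsilon)$.
\end{proof}

\subsection{Any number of labels per input}

\begin{prop}\label{prop:many}
For every $r$ and every $\varepsilon\ge K^{-1/2}$, an estimator that achieves error $\varepsilon$ with probability $2/3$ has cost
\[
T=\Omega\Bigl(\frac d\varepsilon\sqrt{\frac Kr}+\frac{dK^{1/3}}{\varepsilon^{2/3}}\Bigr).
\]
\end{prop}

The Appendix contains the proof. It offsets a change in the score of one group of classes by a change in the size of another group. An estimator can detect this only by measuring the size, either through repeated labels or through uniform reads. Both are slow when the size is about $\sqrt{rK}$. Propositions~\ref{prop:finite}--\ref{prop:many} together prove Theorem~\ref{thm:main}.

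\section{Discussion}

Class subsampling can reduce the total worst-case cost of softmax estimation by a power of $K$, and it can do so exactly when at least three labels share an input. In that case pairwise logistic terms of the one-vs-each type are enough to reach the optimal exponent, provided that the pairs are chosen with the help of the other labels.

The result has a definite scope. We assume that the model is correct and that the labels of an input are conditionally independent. We charge labels and reads equally, and our estimators save reads by using more labels than maximum likelihood does. The total cost is below $K$ only when the classes share parameters, so that $d$ is small compared with $K$. The lower bounds concern black-box access and do not apply to methods that build an index over fixed class embeddings. We have not optimized the constants or run experiments.

Three quantitative questions remain. The dependence on $\varepsilon$ is not settled for $\varepsilon<\sqrt{\bar r/K}$, where the second term of \eqref{eq:Lambda} dominates. For $r>K^{1/3}$, our bounds differ by a factor $\varepsilon^{-1/3}$. Finally, the cost of the polynomial-time estimator exceeds the optimum by a factor $\widetilde O(d)$.

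\appendix
\section{Proof of Proposition \ref{prop:many}}

\begin{proof}
If $T_0>K/1000$ there is nothing to prove, because for $\varepsilon\ge K^{-1/2}$ the claimed bound is $O(dK)$. So assume $T_0\le K/1000$. Note that $K\ge\varepsilon^{-2}\ge4000^2$. Put
\[
r'=\max\{1,\min\{r,T_0\}\},\qquad a=\lceil\sqrt{r'K}\rceil,\qquad a'=a+\lceil\zeta a\rceil .
\]
Then $r'\le a/4$ and $a\le K/30$. Since $\zeta a\ge1$, we also have $\zeta a\le a'-a\le2\zeta a\le a$.

An input has uniformly random disjoint sets $S_1,S_0$ of active classes, with features $1$ and $0$. Its other classes are inactive. In both worlds $|S_1|=a$. The first world has $|S_0|=a$ and $w=0$. The second has $|S_0|=a'$ and $w=\log(a'/a)\in[\zeta/2,1]$. In both worlds each set has probability $1/2$, so the reduction applies and \eqref{eq:test} holds. In particular $T_0\ge1$, and so $r'=\min\{r,T_0\}$.

Reveal the descriptor of every label for free, and assume that the test never reads a class it already knows. Stop the test once its reads have found at least $a/4$ members of the sets $S_0$ in total. In the first world a read finds one with probability at most $2a/K$, so the test is stopped with probability at most $8T_0/K\le0.008$. The stopped transcripts therefore satisfy $\mathrm{TV}\ge0.04$.

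Consider one operation on an input for which $j$ members of $S_0$ are known. Then $j\le r'+a/4\le a/2$. Write $b=|S_0|\in\{a,a'\}$. Given the transcript, the unknown positions are exchangeable. So in each world the next observation is determined by its category and by a choice of position whose law is the same in both worlds. We bound the Kullback--Leibler divergence of the category, from the first world to the second, by the $\chi^2$ divergence.

\emph{A draw.} The outcomes in $S_1$ have the same probabilities in both worlds. The label is a known member of $S_0$ with probability $j/(2b)$, and a new member with probability $(b-j)/(2b)$. These probabilities change by at most $\zeta j/a$ between the worlds. In the second world they are at least $j/(4a)$ and $1/4$. The divergence is $O(\zeta^2j/a)$.

\emph{A read.} Let $K'\ge K/2$ be the number of unknown positions. The probability of finding a member of $S_1$ is the same in both worlds. A member of $S_0$ is found with probability $(b-j)/K'$, and otherwise the class is inactive. These last two probabilities change by at most $4\zeta a/K$. In the second world they are at least $a/(2K)$ and $1/2$. The divergence is $O(\zeta^2a/K)$.

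Each input receives at most $r'$ draws, and $j$ never exceeds the cost spent on that input. Hence the sum of $j$ over all draws is at most $r'T_0$. By the chain rule, the divergence between the stopped transcripts is
\[
O\Bigl(\zeta^2T_0\Bigl(\frac{r'}a+\frac aK\Bigr)\Bigr)=O\Bigl(\varepsilon\,T_0\sqrt{\frac{r'}K}\Bigr).
\]
Pinsker's inequality gives $T_0\sqrt{\min\{r,T_0\}}\ge c\sqrt K/\varepsilon$. This implies both $T_0\ge c\sqrt{K/r}/\varepsilon$ and $T_0\ge(c\sqrt K/\varepsilon)^{2/3}$. Since $T\ge dT_0/20$, the proposition follows.
\end{proof}

\end{document}
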